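# The minimax exponent of nonparametric regression for all dimensions and degrees of smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose a regression function on $[-1,1]^d$ has all partial derivatives up to order $s$ bounded by one. The classical minimax rate $n^{-2s/(2s+d)}$ for the mean integrated squared error (MISE) is proved for fixed $d$ and $s$. This paper shows that, uniformly over all $d$ and $s$, the minimax MISE is $n^{-\rho+o(1)}$. The exponent $\rho$ depends only on $\kappa=(\log n)/d$ and $s/d$, and is given by an extremal problem for curves on an interval. It has two phase transitions: (i) there is a constant $\kappa_0$, with $1.79<e^{\kappa_0}<2.07$, such that $\rho>0$ exactly when $n>e^{\kappa_0 d}$; (ii) above this threshold, $\rho$ increases strictly with $s$ up to a finite critical degree and is constant afterwards. For large $\kappa$, the critical degree is asymptotic to $\log n/(2\log\kappa)$.

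The formula holds for every nondecreasing log-convex sequence of derivative bounds, and it comes with matching metric entropy bounds. The main step shows that the hardest priors have product covariance, although the classes are not tensor products. It uses the holomorphic functional calculus in a Banach algebra built from the derivative constraints.

## 1 Introduction

Consider the regression model
$$Y_i=f(X_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$
where $f$ is a function of $d$ variables whose partial derivatives up to order $s$ are bounded by one. For fixed $d$ and $s$, the minimax MISE has order $n^{-2s/(2s+d)}$ (Stone, 1982). This rate is often read as saying that smoothness proportional to the dimension removes the curse of dimensionality. That reading needs control of the constant, which Stone's theorem does not provide.

Zhu (2021) asked what happens to the rate when the constant may not depend on $s$. For $d=1$ she found a transition at $n=s^{2s+1}$. Below it, the rate is $\log n/(n\log\log n)$, and only about $\log n/(2\log\log n)$ derivatives are worth using. Her Appendix B gives partial results for $d>1$ and suggests that the classical rate can fail there too, but leaves the joint dependence on $n$, $d$ and $s$ open. The multivariate question has larger consequences. In one variable the correction is logarithmic, whereas in $d$ variables it can change the power of $n$.

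We determine that power. Put $\kappa=(\log n)/d$ and $\lambda=s/d$. We find a function $\rho(\kappa,\lambda)$ such that the minimax MISE is
$$n^{-\rho(\kappa,\lambda)+o(1)}\qquad\text{as }n\to\infty,\text{ uniformly over }d\ge1\text{ and }1\le s\le\infty.$$
The function $\rho$ has three phases.

- If $\kappa\le\kappa_0$, then $\rho=0$, even for $s=\infty$.
- If $\kappa>\kappa_0$ and $\lambda$ is below a finite critical value $\lambda_*(\kappa)$, then more smoothness strictly improves the exponent.
- If $\kappa>\kappa_0$ and $\lambda\ge\lambda_*(\kappa)$, then the exponent is exactly that of infinitely smooth functions.

Stone's exponent is the limit of $\rho$ as $\kappa\to\infty$. In the same limit, the number of derivatives worth using is
$$\lambda_*(\kappa)\,d\sim\frac{\log n}{2\log\big((\log n)/d\big)}.$$
Formally setting $d=1$ gives Zhu's expression.

## 2 Overview of the results

### 2.1 Preliminaries

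**Notation.** Let $I=[-1,1]$. Integrals with no stated measure are taken with respect to the uniform probability on $I$ or $I^d$, and $|\cdot|_2$, $|\cdot|_\infty$ are the corresponding norms. Distances between functions are in $|\cdot|_2$. The Euclidean or $\ell^2$ norm of a vector is $\|\cdot\|$. The orthonormal Legendre polynomials are $L_0,L_1,\dots$, and $L_\beta(x)=\prod_iL_{\beta_i}(x_i)$. The Shannon entropy of a probability vector is $H(q)=-\sum_jq_j\log q_j$. Unless stated otherwise, $c$ and $C$ are positive constants that depend at most on the noise level.

#### 2.1.1 Smoothness classes

**Definition 1.** Let $R=(R_k)_{k\ge0}$ with $R_0=1$ and $R_k\in[0,\infty]$. The class $\mathcal U_d(R)$ consists of the real functions on $I^d$ whose weak derivatives satisfy $|D^\alpha f|_\infty\le R_{|\alpha|}$ for all $\alpha$. The value $R_k=\infty$ imposes no condition. We call $R$ *admissible* if $k\mapsto\log R_k$ is nonnegative and convex. The *standard class* of degree $s$ has $R_k=1$ for $k\le s$ and $R_k=\infty$ for $k>s$.

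The sequences $(k-1)!$ and $k!$ studied by Zhu, cut off at any order $s$, are also admissible. Her multivariate class imposes the top-order condition as a Lipschitz bound in the maximum norm. It lies between $d^{-1}\mathcal U_d(R)$ and $\mathcal U_d(R)$, and this difference does not affect our results.

A *profile* is a convex function $r:[0,\infty)\to[0,\infty]$ with $r(0)=0$. The profile of an admissible pair $(d,R)$ is the piecewise linear function with $r(k/d)=(\log R_k)/d$. For $t\ge1$ put
$$A(t)=\inf_{k\ge0}\frac{R_k}{t^k},\qquad a(t)=-\frac1d\log A(t)=\sup_{y\ge0}\{y\log t-r(y)\}.$$
For the standard class, $A(t)=t^{-s}$.

#### 2.1.2 The univariate extremal problem

**Definition 2.** For $t>0$, let $\mathcal C_t$ be the set of smooth curves $\psi:I\to\ell^2$ with $\|\psi^{(k)}(x)\|\le t^k$ for all $k\ge0$ and $x\in I$. Let $K_\psi$ be the integral operator on $L^2(I)$ with kernel $\langle\psi(x),\psi(y)\rangle$, and let $\mu_1\ge\mu_2\ge\cdots$ be its eigenvalues. For $0<\theta\le1$ define
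$$Z_\theta(t)=\sup_{\psi\in\mathcal C_t}\operatorname{tr}K_\psi^\theta=\sup_{\psi\in\mathcal C_t}\sum_j\mu_j^\theta.$$

This is the maximum of a concave function over a convex set of kernels. It does not involve $n$, $d$ or $R$.

### 2.2 Contributions

Theorem 1 expresses the minimax MISE over every admissible class through $A$ and $Z$. Theorem 2 derives the phase diagram of the standard class. Corollary 1 gives the corresponding metric entropy. Theorem 3 gives an elementary expression for the risk that is accurate within a factor $C^d$ for arbitrary $R$. For $d=1$, it settles the problem with general derivative bounds up to universal constants.

### 2.3 Related literature and what is new

The entropy bounds of Kolmogorov and Tikhomirov (1959) and the rates of Stone (1982) fix $d$ and $s$. Zhu (2021) lets $s$ vary when $d=1$. Cabannes and Vigogna (2023) use dimension counts for polynomials and trigonometric polynomials to show that long transitory regimes precede the classical rate.

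Precise results with growing $d$ are known for ellipsoids, where the singular values are explicit. See Ingster and Suslina (2007) for Hilbert tensor products, and Kühn, Mayer and Ullrich (2016) for periodic Sobolev spaces. For bounded partial derivatives, Novak and Woźniakowski (2009) and Krieg (2019) study uniform approximation. Sengelen Sevim (2026) and Novak and Sengelen Sevim (2026) obtain exponential lower bounds for integration when $s=\infty$. They use tensor powers of a circular arc and the entropy of its spectrum, as does our numerical lower bound on $\kappa_0$. To our knowledge, the minimax exponent for these classes was not known when $d$ is comparable to $\log n$.

Several ingredients of our proof have precedents.

- Comparing linear estimators with a hardest inscribed cube or covariance goes back to Donoho, Liu and MacGibbon (1990). See also Juditsky and Nemirovski (2018).
- Aubrun and Müller-Hermes (2024) obtain formulas involving a single factor for norms of operators on injective tensor powers. Our lower bound uses random tensors as they do.
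- Purifying a permutation invariant operator and reducing to tensor powers is the de Finetti method of quantum information (Christandl, König and Renner, 2009).
- The principle that multiplicative functionals govern asymptotic growth appears in Strassen (1988) and, for submultiplicative norms, in Finski (2022).

The new difficulty is that, for finite $s$, the $d$ coordinates share one budget of derivatives. The class is then not a tensor power, and the upper bound cannot be proved one coordinate at a time. Lemma 3 overcomes this. The saturation transition needs a second argument, which controls the dependence of $Z_\theta(t)$ on $t$ through the values of eigenfunctions at the endpoints of $I$.

### 2.4 Organization

Section 3 states the minimax rates. Section 4 states the packing, approximation and covering results behind them. Section 5 discusses implications and open questions. Appendix A treats arbitrary derivative bounds. Appendices B and C contain the proofs, and Appendix D collects supporting results.

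## 3 Minimax optimal rates

**Assumption 1.** In (1), the $X_i$ are uniform on $I^d$, the $\varepsilon_i$ are $\mathcal N(0,\sigma^2)$ with $\sigma>0$ fixed, and all these variables are independent.

This assumption is in force throughout. Write
$$\mathcal M=\mathcal M(n,d,R)=\inf_{\hat f}\sup_{f\in\mathcal U_d(R)}\mathbb E|\hat f-f|_2^2.$$

### 3.1 Mean integrated squared error rates

Define
$$V=V(n,d,R)=\frac1n\,\sup_{t\ge1}\ \inf_{0<\theta\le1}\ \big(nA(t)^2\big)^\theta\,Z_\theta(t)^d.\tag{2}$$

**Theorem 1 (the minimax exponent).** *Let $R$ range over the admissible sequences.*

*(i) As $n\to\infty$, we have $\mathcal M=V\,n^{o(1)}$, uniformly over all $d$ and $R$.*

*(ii) Fix $\bar\kappa<\infty$. As $d\to\infty$, we have $\mathcal M=V\,e^{o(d)}$, uniformly over $n\le e^{\bar\kappa d}$ and all $R$.*

*(iii) For all $n$, $d$ and $R$, we have $C^{-d}V\le\mathcal M\le C^dV$.*

*The upper bounds are attained by linear series estimators on spaces of polynomials.*

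The proof is in Appendix C.3.

#### The intuition

If $\psi\in\mathcal C_t$, then the vector-valued function $A(t)\,\psi(x_1)\otimes\cdots\otimes\psi(x_d)$ satisfies all the derivative bounds of $\mathcal U_d(R)$. A random combination of its coordinates nearly satisfies them too. This gives a prior whose principal variances are $A(t)^2\mu_{j_1}\cdots\mu_{j_d}$. Each direction contributes to the risk the smaller of its variance and $1/n$. The infimum over $\theta$ in (2) is the Chernoff evaluation of the sum of these contributions. Theorem 1 says that no other prior is harder on the exponential scale.

### 3.2 Phase transitions in the standard class

Put
$$G(t,a,\kappa)=\sup_{0<\theta\le1}\{(1-\theta)\kappa+2\theta a-\log Z_\theta(t)\}.$$
With $\kappa=(\log n)/d$, formula (2) reads
$$V=\exp\Big\{-d\inf_{t\ge1}G(t,a(t),\kappa)\Big\}.\tag{3}$$
For the standard class, with $\lambda=s/d$, this is $V=n^{-\rho(\kappa,\lambda)}$, where
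$$\rho(\kappa,\lambda)=\frac{E(\kappa,\lambda)}{\kappa},\qquad E(\kappa,\lambda)=\inf_{t\ge1}G(t,\lambda\log t,\kappa),\qquad E(\kappa,\infty)=G(1,0,\kappa).$$
Let $\kappa_0$ be the supremum of $H(\mu_1,\mu_2,\dots)$ over the curves in $\mathcal C_1$ that lie on the unit sphere.

**Theorem 2 (phase diagram).**

*(i) For every $\lambda\in(0,\infty]$, we have $E(\kappa,\lambda)>0$ if and only if $\kappa>\kappa_0$. Moreover, $0.585<\kappa_0<0.724$.*

*(ii) For every $\kappa>\kappa_0$ there is $\lambda_*(\kappa)\in(0,\infty)$ such that the continuous function $E(\kappa,\cdot)$ is strictly increasing on $[0,\lambda_*]$ and equals $E(\kappa,\infty)$ on $[\lambda_*,\infty]$. The function $\lambda_*$ is bounded on bounded sets.*

*(iii) As $\kappa\to\infty$,*
$$\lambda_*(\kappa)\sim\frac{\kappa}{2\log\kappa},\qquad E(\kappa,\infty)=\kappa-\log\frac{e\kappa}{2\log\kappa}+o(1).$$

*(iv) For fixed $\lambda\in(0,\infty)$, as $\kappa\to\infty$,*
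$$E(\kappa,\lambda)=\frac{2\lambda}{2\lambda+1}\Big(\kappa+\log\frac\pi2\Big)+o(1).$$

The proof is in Appendix C.2. By (ii) and (iii), when $s/d$ is large the saturated phase ends at $n=(s/d)^{(2+o(1))s}$. By (i) and (iv), Stone's exponent is too optimistic for small $\kappa$ and too pessimistic for large finite $\kappa$.

**Table 1.** Minimax MISE over the standard class, for fixed $\kappa$ and $\lambda$.

| Regime | Rate | Effect of increasing $\lambda$ |
|---|---|---|
| $\kappa\le\kappa_0$ | $n^{-o(1)}$ | exponent unchanged |
| $\kappa>\kappa_0$, $\ \lambda\ge\lambda_*(\kappa)$ | $n^{-\rho(\kappa,\infty)+o(1)}$ | exponent unchanged |
| $\kappa>\kappa_0$, $\ \lambda<\lambda_*(\kappa)$ | $n^{-\rho(\kappa,\lambda)+o(1)}$ | exponent strictly larger |

## 4 Packing, approximation and covering

### 4.1 The univariate problem

**Lemma 1.** *Let $m_\theta=1/(2\theta\log(1/\theta))$.*

*(i) We have $1\le Z_\theta(t)<\infty$ and $Z_1(t)=1$. The function $Z_\theta$ is nondecreasing. It is Lipschitz on every interval $[1,T]$, uniformly over $\theta$ bounded away from zero.*

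*(ii) For every $t$ and every real $x$ there is $\psi\in\mathcal C_t$ with $\inf_\theta e^{\theta x}\operatorname{tr}K_\psi^\theta=\inf_\theta e^{\theta x}Z_\theta(t)$.*

*(iii) We have $Z_\theta(t)\ge(2t/\pi)^{1-\theta}$. For fixed $\theta$, the ratio of the two sides tends to one as $t\to\infty$.*

*(iv) As $\theta\to0$, we have $Z_\theta(1)\sim m_\theta$. Moreover, uniformly over $0\le b\le b_0<1$ and $1\le t\le\theta^{-b}$,*
$$Z_\theta(t)\le\frac{(1+o(1))\,m_\theta}{1-b},\qquad\log\frac{Z_\theta(t)}{Z_\theta(1)}\le\frac{(2+o(1))\,\theta m_\theta}{(1-b)^2}\log t.$$

The number $2t/\pi$ in (iii) is the time-bandwidth dimension of Landau and Pollak (1962).

We record some consequences for $G$. Let $t\ge1$, $a\ge0$ and $0\le\kappa\le\bar\kappa$. Taking $\theta=1$ and using (iii) gives
$$2a\le G(t,a,\kappa)\le\max\{2a,\ \kappa-\log(2t/\pi)\}.\tag{4}$$
Since $a(t)$ is nondecreasing, the infimum in (3) may be restricted to $t\le T:=\pi e^{\bar\kappa}/2$. Only values of $\theta$ with $\log Z_\theta(1)\le\bar\kappa$ can compete with $\theta=1$, and $Z_\theta(t)$ is lower semicontinuous in $\theta$. So by (iv), the supremum defining $G$ is attained at some $\theta\ge\theta_0(\bar\kappa)>0$. By (i), $G$ is continuous. Finally, $1/n\le V\le1$.

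### 4.2 Inscribed cubes

**Lemma 2.** *Fix $\bar\kappa,\epsilon>0$. For all large $d$, all $n\le e^{\bar\kappa d}$ and all admissible $R$, there are orthogonal functions $g_1,\dots,g_N$ with a common squared norm $\tau\le1/n$ such that $N\tau\ge e^{-\epsilon d}V$ and at least half of the sums $\sum_j\pm g_j$ belong to $\mathcal U_d(R)$.*

### 4.3 Product decomposition and approximating subspaces

Fix an integer $\nu\ge1$ and a profile $r$. For $\psi\in L^\infty(I;\mathbb C^\nu)$ let
$$v_k(\psi)=\sup\Big\{\Big|\int\psi\cdot\phi^{(k)}\Big|:\ \phi\in C_c^\infty((-1,1);\mathbb C^\nu),\ \int\|\phi\|\le1\Big\}.$$
This is the supremum norm of the $k$th weak derivative of $\psi$, possibly infinite. Let $\mathcal S(r)$ be the set of $\psi$ such that
$$v_{\alpha_1}(\psi)\cdots v_{\alpha_m}(\psi)\le e^{m\,r(|\alpha|/m)}\qquad\text{for all }m\ge1,\ \alpha\in\mathbb N_0^m,\tag{5}$$
with the convention $0\cdot\infty=0$. This set is weak-* compact, because $v_0\le1$ and (5) is a family of closed conditions indexed by test functions. Let $X(\psi)$ be the matrix $(\int L_i\psi_j)_{0\le i,j<\nu}$.

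**Lemma 3 (product decomposition).** *Let $\Omega\subset\mathbb C^{\nu\times\nu}$ be an open set containing $X(\mathcal S(r))$. There is $C_0=C_0(\nu,r,\Omega)$ such that the following holds for every $d$.*

*Suppose that $\Psi:I^d\to(\mathbb C^\nu)^{\otimes d}$ satisfies $\|D^\alpha\Psi\|\le e^{d\,r(|\alpha|/d)}$ a.e. for all $\alpha$. Suppose also that the matrix*
$$\mathsf T=\Big(\int L_\beta\Psi_\gamma\Big)_{\beta,\gamma\in\{0,\dots,\nu-1\}^d}$$
*is invariant under simultaneous permutations of the positions in $\beta$ and $\gamma$. Then*
$$\mathsf T=\sum_{j=1}^Jc_jX_j^{\otimes d},\qquad X_j\in\Omega,\qquad\sum_j|c_j|\le C_0,\qquad J\le2(d+1)^{\nu^2}+1.$$

This decomposition leads to the converse of Lemma 2.

**Lemma 4.** *Fix $\bar\kappa,\epsilon>0$. For all large $d$, all $n\le e^{\bar\kappa d}$ and all admissible $R$, there is a linear space $W$ of polynomials with*
$$\sup_{f\in\mathcal U_d(R)}\operatorname{dist}(f,W)^2+\frac{\dim W}{n}\le e^{\epsilon d}V.$$

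### 4.4 Metric entropy

Let $\mathcal H(\delta)$ be the logarithm of the least number of $L^2$ balls of radius $\delta$ that cover $\mathcal U_d(R)$. The next result determines its graph on the exponential scale, with $n$ as a parameter.

**Corollary 1.** *Fix $\bar\kappa,\epsilon>0$. For all large $d$, all $n\le e^{\bar\kappa d}$ and all admissible $R$,*
$$\mathcal H\big(e^{\epsilon d}\sqrt V\big)\le e^{\epsilon d}\,nV,\qquad\mathcal H\big(e^{-\epsilon d}\sqrt V\big)\ge e^{-\epsilon d}\,nV.$$

The results of this section are proved in Appendix B.

## 5 Discussions

### 5.1 Implications for semiparametric procedures

Many two-step procedures require a first-step MISE of smaller order than $n^{-1/2}$. Stone's rate turns this into the condition $s>d/2$. When $d$ is proportional to $\log n$, that condition is neither sufficient nor necessary for such a first step.

To see that it is not sufficient, consider the curve $(\cos x,\sin x)\in\mathcal C_1$. Its eigenvalues are $\frac12\pm\frac{\sin2}{4}$, so the inequality of the means gives $Z_\theta(1)\ge2e^{-0.81\theta}$. Hence $E(\kappa,\lambda)\le\max\{\kappa,0.81\}-\log2$. Together with Theorem 2(i), this gives $\rho<1/2$ whenever $\kappa<\log4$. Thus about $4^d$ observations are needed at every degree of smoothness.

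In the other direction, Theorem 2(iv) gives $\rho(\kappa,1/2)>1/2$ for large $\kappa$. By continuity, the same inequality holds for some $\lambda<1/2$.

### 5.2 Open questions

We do not have a closed form for $Z_\theta(t)$ or $\kappa_0$. The proof of Theorem 1(ii) uses compactness and gives no rate for the $o(d)$ term. It would be useful to have such a rate, and an efficient construction of the spaces in Lemma 4. Below $\kappa_0$, Theorem 1 excludes polynomial rates but does not describe the risk on finer scales.

# Appendices

## A Explicit rates for arbitrary derivative bounds

In this appendix $R$ need not be admissible. Let $m_*$ be the largest positive integer $m$ such that
$$m^{2k+d}\le nR_k^2\qquad\text{for all }0\le k\le md,\tag{6}$$
and let $m_*=1$ if there is none.

**Theorem 3.** *For all $n$, $d$ and $R$,*
$$C^{-d}\,\frac{m_*^d}{n}\le\mathcal M(n,d,R)\le C^d\,\frac{m_*^d}{n}.$$

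The proof is in Appendix C.1. For the standard class, (6) reads $m^{2\min(s,md)+d}\le n$. For $d=1$ this recovers Zhu's two rates and her transition at $n=s^{2s+1}$.

For $d=1$ and $R_k=k!$ up to order $s$, the risk has order $s\,n^{-2s/(2s+1)}$ if $s\le\log n$, and order $(\log n)/n$ otherwise. The first expression exceeds the rate stated in Theorem 6(i) of Zhu (2021) by the factor $s$. The discrepancy appears to come from the proof of Lemma 2 there, where a bounded number of choices for each of $s$ derivatives is counted as a bounded number for the whole vector.

## B Proofs for Section 4

### B.1 Proof of Lemma 1

The nonzero eigenvalues of $K_\psi$ are those of $S_\psi=\int\psi\otimes\psi$ on $\ell^2$. For a positive trace class operator $S$, Jensen's inequality gives
$$\operatorname{tr}S^\theta=\min\sum_j\langle Se_j,e_j\rangle^\theta,\tag{7}$$
where the minimum is over orthonormal bases. In particular, $\operatorname{tr}S^\theta$ is concave in $S$.

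**Step 1: finiteness and part (ii).** Constant curves give $Z_\theta\ge1$. Also $\operatorname{tr}K_\psi=\int\|\psi\|^2\le1$, so $Z_1=1$. Monotonicity in $t$ is clear. A curve in $\mathcal C_t$ is within $t^N/N!$ of its Taylor polynomial of degree $N-1$, so
$$\mu_{N+1}\le(t^N/N!)^2.\tag{8}$$
Hence $Z_\theta(t)<\infty$.

The set of kernels of curves in $\mathcal C_t$ is convex, as one sees by taking direct sums. It is also compact in the uniform norm. Indeed, after an isometry, $\psi^{(k)}(0)$ lies in the span of the first $k+1$ coordinate vectors, and we can extract a subsequence along which every Taylor coefficient converges. By (8), $\operatorname{tr}K^\theta$ is continuous on this set. The function $e^{\theta x}\operatorname{tr}K^\theta$ is concave in $K$ and convex in $\theta$. The minimax theorem (Appendix D) gives (ii).

**Step 2: dependence on $t$.** Fix $\eta\in(0,1)$. For $0<\tau\le1$, let $N(\tau)$ be the least integer $N$ with $(2t)^N/N!\le\eta\sqrt\tau$. Let $\zeta$ be a standard exponential variable and put $\mathbf N=N(e^{-\zeta/\theta})$. This variable is nondecreasing in $t$ and in $1/\theta$. It is $o(\zeta)$ as $\zeta\to\infty$, so it has all exponential moments.

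For $0\le\mu\le1$ we have $\mu^\theta=\Pr(e^{-\zeta/\theta}\le\mu)$. By (8), at most $N(\tau)$ eigenvalues are at least $\tau$. Therefore
$$Z_\theta(t)\le\mathbb E\mathbf N.\tag{9}$$

Let $1<v\le2$ and $\psi\in\mathcal C_{vt}$. The curve $\chi(x)=\psi(x/v)$ satisfies $\|\chi^{(k)}\|\le t^k$ on $[-v,v]$. Let $(\mu_j,e_j)$ be the eigenpairs of $\int_I\chi\otimes\chi$ with $\mu_j>0$. The functions $\phi_j=\langle\chi,e_j\rangle/\sqrt{\mu_j}$ are orthonormal on $I$. By analyticity, all of $\chi([-v,v])$ lies in the closed span of the $e_j$. Also,
$$\langle S_\psi e_j,e_j\rangle=\frac{\mu_j}{2v}\int_{-v}^v\phi_j^2\,dy\le\mu_j\Big(1+\frac12\int_{1<|y|<v}\phi_j^2\,dy\Big).$$
By (7) and $(1+x)^\theta\le1+\theta x$,
$$\operatorname{tr}S_\psi^\theta\le Z_\theta(t)+\theta(v-1)\sup_{|y|\le v}\sum_j\mu_j^\theta\phi_j(y)^2.\tag{10}$$

Let $g$ have unit norm in the span of $\{\phi_j:\mu_j\ge\tau\}$. Then $g=\langle\chi,h\rangle$ with $\|h\|\le\tau^{-1/2}$. So, on $[-v,v]$, the function $g$ is within $\eta$ of a polynomial $p$ of degree less than $N(\tau)$, and $|p|_2\le1+\eta$. Put $\Lambda_N(v)=\sum_{i<N}L_i(v)^2\ge1$. Expanding $p$ in Legendre polynomials and maximizing over $g$ gives
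$$\sum_{\mu_j\ge\tau}\phi_j(y)^2\le(1+2\eta)^2\Lambda_{N(\tau)}(v),\qquad|y|\le v.$$
Take $\tau=e^{-\zeta/\theta}$, average over $\zeta$, and substitute in (10). We obtain
$$0\le Z_\theta(vt)-Z_\theta(t)\le\theta(v-1)(1+2\eta)^2\,\mathbb E\Lambda_{\mathbf N}(v).$$
Since $\Lambda_N(2)\le N^216^N$, this completes the proof of (i). Since $\Lambda_N(1)=N^2$, dominated convergence also gives, for almost every $t$,
$$t\,Z_\theta'(t)\le\theta(1+2\eta)^2\,\mathbb E\mathbf N^2.\tag{11}$$

**Step 3: part (iv).** Let $t\le\theta^{-b}$. If $N\ge\eta m_\theta$, then $\log(N/(2et))\ge(1-b-o(1))\log(1/\theta)$. Using $N!\ge(N/e)^N$, we find that for small $\theta$ and every value of $\zeta$,
$$\mathbf N\le1+\frac{(1+\eta)(\zeta+\eta)\,m_\theta}{1-b}.\tag{12}$$

For a lower bound, note that for $k\le j$,
$$|L_j^{(k)}|_\infty=\sqrt{2j+1}\,\frac{(j+k)!}{2^kk!\,(j-k)!}\le4^jj!.$$
So the curve with coordinates $L_j/(2\cdot8^jj!)$ belongs to $\mathcal C_1$. Therefore
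$$Z_\theta(1)\ge\sum_j(2\cdot8^jj!)^{-2\theta}\ge(1-o(1))\,m_\theta,$$
because the summand is $e^{-j/m_\theta+o(1)}$ when $j/m_\theta$ is bounded. Combine this with (9), (11), (12), $\mathbb E\zeta=1$ and $\mathbb E\zeta^2=2$. Since $\eta$ is arbitrary, (iv) follows.

**Step 4: part (iii).** The curve $x\mapsto(\cos\omega x,\sin\omega x)\in L^2([0,t],d\omega/t)^2$ belongs to $\mathcal C_t$. Its kernel is $\sin(t(x-y))/(t(x-y))$. The trace is one, and Plancherel's theorem gives $\mu_1\le\pi/(2t)$. Hence $\sum_j\mu_j^\theta\ge\mu_1^{\theta-1}\ge(2t/\pi)^{1-\theta}$.

For the upper bound fix $k\ge1/\theta$. From any smooth $g$ we can subtract a polynomial of degree at most $k$ so that the derivatives of orders $0,\dots,k-1$ agree at $\pm1$. This only removes the mean of $g^{(k)}$. Truncating the Fourier series then approximates $g$ within $(\pi J)^{-k}|g^{(k)}|_2$ from a fixed space of dimension at most $2J+k$. Applying this to each coordinate of $\psi\in\mathcal C_t$ gives
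$$\sum_{j>2J+k}\mu_j\le\Big(\frac{t}{\pi J}\Big)^{2k}.$$
Put $J_i=\lceil2^i(1+\eta)t/\pi\rceil$ and apply Hölder's inequality on the blocks with endpoints $2J_i+k$. For $t\ge1$ this gives
$$\sum_j\mu_j^\theta\le(2J_0+k)^{1-\theta}+C\,t^{1-\theta}(1+\eta)^{-2k\theta}.$$
Let $t\to\infty$, then $k\to\infty$, then $\eta\to0$. ∎

### B.2 Proof of Lemma 2

It suffices to prove the conclusion along a subsequence of any sequence $(n_l,d_l,R^l)$ with $d_l\to\infty$ and $\kappa_l=(\log n_l)/d_l\le\bar\kappa$. We often omit the index $l$. We may assume
$$\kappa_l\to\kappa,\qquad-\frac1{d_l}\log V(n_l,d_l,R^l)\to E\in[0,\kappa].\tag{13}$$
Choose $t_l\in[1,T]$ attaining the infimum in (3) within $o(1)$. By (4), the numbers $a_l(t_l)$ are bounded. So we may assume $t_l\to t$ and $a_l(t_l)\to a$. Then $E=G(t,a,\kappa)$.

**Step 1: choice of the functions.** By Lemma 1(ii), some $\psi\in\mathcal C_t$ satisfies
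$$\inf_{0<\theta\le1}\Big\{\log\sum_j\mu_j^\theta-2a\theta-(1-\theta)\kappa\Big\}=-E.$$
We have $\log\sum_j\mu_j^\theta=\sup_q\{H(q)+\theta\sum_jq_j\log\mu_j\}$, where $q$ ranges over finitely supported probability vectors on $\{j:\mu_j>0\}$. The minimax theorem, with $\theta\in[0,1]$, yields such a $q$ with
$$H(q)+\min\Big\{\sum_jq_j\log\mu_j-2a,\ -\kappa\Big\}>-E-\epsilon/2.\tag{14}$$
This strict inequality survives when $\psi(x)$ is replaced by $\psi(ux)$ with $u<1$ close to one. So we may assume $\psi\in\mathcal C_{ut}$.

Let $h_j$ be the coordinates of $\psi$ in an eigenbasis of $S_\psi$. They are orthogonal, $|h_j|_2^2=\mu_j$, and $\sum_jh_j^{(k)}(x)^2\le(ut)^{2k}$. Choose a word of length $d$ in the support of $q$ whose letter frequencies tend to $q$. It has $N=e^{d(H(q)+o(1))}$ rearrangements $\mathbf j$. The products $h_{\mathbf j}(x)=\prod_ih_{j_i}(x_i)$ are orthogonal, with common squared norm
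$$\tau_0=\exp\Big\{d\sum_jq_j\log\mu_j+o(d)\Big\}.$$
They satisfy
$$\sum_{\mathbf j}(D^\alpha h_{\mathbf j}(x))^2\le(ut)^{2|\alpha|}.\tag{15}$$

**Step 2: random signs.** Let $F=\sum_{\mathbf j}\xi_{\mathbf j}h_{\mathbf j}$ with independent uniform signs. Put $\tilde t=\sqrt u\,t$ and $B=\sup_\alpha\tilde t^{-|\alpha|}|D^\alpha F|_\infty$. By (15), the term with index $\alpha$ is at most $\sqrt N u^{|\alpha|/2}$. So $B$ is finite, and the terms with $|\alpha|>C_1d$ are at most one, for a constant $C_1$ independent of $l$.

Replacing $I^d$ by a grid of mesh $1/(2d\tilde t)$ changes each term by at most $B/2$, by the mean value theorem. There are $e^{O(d\log d)}$ pairs consisting of a grid point $x$ and an index $|\alpha|\le C_1d$. For each pair, (15) and Hoeffding's inequality give
$$\Pr\big(\tilde t^{-|\alpha|}|D^\alpha F(x)|>d/2\big)\le2e^{-d^2/8}.$$
Hence $B\le d$ with probability tending to one.

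Eventually $t_l\ge\tilde t$, and $A(t_l)t_l^k\le R_k$ for all $k$. So $A(t_l)F/d\in\mathcal U_d(R)$ whenever $B\le d$. The class is convex and symmetric, so we may scale the $h_{\mathbf j}$ to have squared norm
$$\tau=\min\{A(t_l)^2\tau_0/d^2,\ 1/n\}.$$
By (13) and (14), $N\tau\ge e^{-\epsilon d}V$ for large $l$. ∎

### B.3 Proof of Lemma 3

**Step 1: a Banach algebra.** Let $\mathcal P$ be the symmetric algebra over the complex vector space $C(I;\mathbb C^\nu)$. Its elements are linear combinations of $1$ and of formal commutative products $\phi_1\cdots\phi_m$. Let $\mathcal G\subset\mathcal P$ consist of $1$ and all elements
$$e^{-m\,r(|\alpha|/m)}\,\phi_1^{(\alpha_1)}\cdots\phi_m^{(\alpha_m)},\qquad m\ge1,\quad\alpha\in\mathbb N_0^m,\quad\int\|\phi_i\|\le1,$$
where $\phi_i\in C_c^\infty((-1,1);\mathbb C^\nu)$ whenever $\alpha_i>0$. Convexity of $r$ gives
$$(m+m')\,r\Big(\frac{|\alpha|+|\alpha'|}{m+m'}\Big)\le m\,r\Big(\frac{|\alpha|}m\Big)+m'\,r\Big(\frac{|\alpha'|}{m'}\Big).$$
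So the product of two elements of $\mathcal G$ is an element of $\mathcal G$ times a number in $[0,1]$. The elements with $\alpha=0$, together with $1$, span $\mathcal P$. Therefore
$$\|p\|_{\mathcal A}=\inf\Big\{\sum_j|c_j|:\ p=\sum_jc_jw_j,\ w_j\in\mathcal G\Big\}$$
is a finite submultiplicative seminorm. Comparing constant terms shows that $\|1\|_{\mathcal A}=1$. Dividing by the null ideal and completing gives a commutative unital Banach algebra $\mathcal A$.

**Step 2: its characters.** A character $\chi$ of $\mathcal A$ satisfies $|\chi(w)|\le1$ for $w\in\mathcal G$. In particular, $|\chi(\phi)|\le\int\|\phi\|$. Hence $\chi(\phi)=\int\psi\cdot\phi$ for some $\psi\in L^\infty(I;\mathbb C^\nu)$. Multiplicativity and the bound on $\mathcal G$ give (5), so $\psi\in\mathcal S(r)$.

Let $z_{ij}=L_ie_j\in\mathcal A$, where $(e_j)$ is the standard basis of $\mathbb C^\nu$. We have shown that the joint spectrum of $z=(z_{ij})$ is contained in $X(\mathcal S(r))\subset\Omega$. By the holomorphic functional calculus (Appendix D), there are a compact set $Q\subset\Omega$ and a constant $C_0$ such that
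$$\|p(z)\|_{\mathcal A}\le C_0\sup_{X\in Q}|p(X)|\qquad\text{for every polynomial }p.\tag{16}$$
The constant does not depend on the degree of $p$.

**Step 3: duality.** Define a linear functional $\ell$ on $\mathcal P$ that vanishes in degrees other than $d$ and satisfies
$$\ell(\phi_1\cdots\phi_d)=\frac1{d!}\sum_{\pi}\int\Psi(x)\cdot\big(\phi_{\pi(1)}(x_1)\otimes\cdots\otimes\phi_{\pi(d)}(x_d)\big),$$
where $\pi$ runs over permutations. Integration by parts and the bounds on $D^\alpha\Psi$ give $|\ell|\le1$ on $\mathcal G$. Hence $|\ell(p)|\le\|p\|_{\mathcal A}$.

For the monomial $p(X)=\prod_iX_{\beta_i\gamma_i}=(X^{\otimes d})_{\beta\gamma}$, the invariance of $\mathsf T$ gives $\ell(p(z))=\mathsf T_{\beta\gamma}$. So (16) implies
$$|\Phi(\mathsf T)|\le C_0\sup_{X\in Q}|\Phi(X^{\otimes d})|$$
for every linear functional $\Phi$ on matrices. By the separation theorem, $\mathsf T/C_0$ lies in the convex hull of the compact set $\{\omega X^{\otimes d}:|\omega|=1,\ X\in Q\}$. The invariant matrices form a space of complex dimension at most $(d+1)^{\nu^2}$. Carathéodory's theorem completes the proof. ∎

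### B.4 Proof of Lemma 4

Again we work along a sequence satisfying (13). If $E=0$, take $W=\{0\}$. So assume $E>0$. Let $r_l$ be the profile of $(d_l,R^l)$. Profiles are nondecreasing, so by Helly's selection theorem we may assume that $r_l$ converges pointwise in $[0,\infty]$ to a profile $r$.

**Step 1: lines below the profile.** We claim that for $t\ge1$ and $a\ge0$,
$$y\log t-a\le r(y)\ \text{ for all }y\ge0\quad\Longrightarrow\quad G(t,a,\kappa)\ge E.\tag{17}$$
For $t=1$ this follows from $a_l(1)=0$. For $t>1$, by (3) and the continuity of $G$, it suffices to show that $\limsup_la_l(t')\le a$ whenever $1\le t'<t$.

Consider $y_l\log t'-r_l(y_l)$ along a subsequence with $y_l\to y\in[0,\infty]$.

- If $y=0$, its upper limit is at most zero.
- If $0<y<\infty$, then $\liminf r_l(y_l)\ge r(y')\ge y'\log t-a$ for every $y'<y$. So the upper limit is at most $a$.
- If $y=\infty$, choose $y'>0$ with $y'\log t-a>y'\log t'$. Eventually $r_l(y')>y'\log t'$. Convexity then gives $r_l(y_l)\ge y_l\log t'$, so the upper limit is at most zero.

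This proves (17).

If $r$ were infinite on $(0,\infty)$, then (17) and (4) would give $E\le G(T,0,\kappa)=0$. So $r(y_0)<\infty$ for some $y_0>0$. By Lemma D.2 with $k=\lfloor y_0d\rfloor$, there is a fixed integer $m$ such that, for large $l$,
$$\sum_{|\beta|>2md}\langle f,L_\beta\rangle^2\le e^{-\bar\kappa d}\qquad\text{for all }f\in\mathcal U_d(R).\tag{18}$$

Fix $\eta\in(0,1)$. Choose $w<1$ close to one and then $\nu$ large, so that
$$w^{-2m}\Big(1+\frac{w^\nu}{1-w}\Big)\le e^\eta,\qquad\frac{2m}\nu\le\eta.\tag{19}$$

**Step 2: locating the spectrum.** Define the open set
$$\Omega=\big\{X\in\mathbb C^{\nu\times\nu}:\ e^{-(1-\theta)\kappa}\operatorname{tr}(XX^*)^\theta<e^{-E+\eta}\text{ for some }\theta\in(0,1]\big\}.$$
It contains $0$. We show that it contains $X(\psi)$ for every nonzero $\psi\in\mathcal S(r)$.

Here $v_0>0$. Applying (5) to $\alpha=(k,0,\dots,0)$ with many zeros shows that every $v_k$ is finite. Let $P\subset\mathbb R^2$ be the convex hull of the points $(k,\log v_k)$ with $v_k>0$. Extend $r$ by zero to the negative axis. By (5), rational convex combinations of these points lie on or below the graph of $r$. So $P$ misses the interior of the epigraph of $r$, and a line separates $P$ from the epigraph.

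This line is not vertical, since $P$ contains a point with abscissa $0$ and $r$ is finite on $(-\infty,y_0]$. Write it as $y\mapsto y\log t-a$. Since $r$ vanishes on $(-\infty,0]$, we have $t\ge1$ and $a\ge0$. Thus $v_k\le e^{-a}t^k$ for all $k$, and $G(t,a,\kappa)\ge E$ by (17).

It follows that the real curve $\tilde\psi=(\operatorname{Re}\psi,\operatorname{Im}\psi)$ lies in $e^{-a}\mathcal C_t$. For $X=X(\psi)$, the matrix $\operatorname{Re}(XX^*)$ is a compression of $K_{\tilde\psi}$. It is also the average of $XX^*$ and its complex conjugate, which have the same eigenvalues. By concavity,
$$\operatorname{tr}(XX^*)^\theta\le\operatorname{tr}\big(\operatorname{Re}(XX^*)\big)^\theta\le e^{-2a\theta}Z_\theta(t).$$
Together with $G(t,a,\kappa)\ge E$, this gives $X\in\Omega$.

The profiles $\sup_{l\ge l_0}r_l$ decrease to $r$ as $l_0\to\infty$. Their sets $\mathcal S(\cdot)$ are weak-* compact and decrease to $\mathcal S(r)$, and $X(\cdot)$ is weak-* continuous. So one of these profiles, say $\bar r$, satisfies $X(\mathcal S(\bar r))\subset\Omega$. Fix it, and let $C_0$ be the constant given by Lemma 3 for $(\nu,\bar r,\Omega)$.

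**Step 3: polynomials of degree less than $\nu$ in each variable.** Let $d'\ge1$ and $\tau=e^{-\kappa d'}$. Let $\mathcal F$ be the class of functions on $I^{d'}$ with $|D^\alpha f|_\infty\le e^{d'\bar r(|\alpha|/d')}$. Write $\mathbf f\in\mathbb R^{\nu^{d'}}$ for the vector of Legendre coefficients of $f$ with all indices below $\nu$. The set $\mathcal K=\operatorname{conv}\{\mathbf f\mathbf f^\top:f\in\mathcal F\}$ is compact. The minimax theorem gives
$$\min_{0\preceq B\preceq\mathrm{Id}}\Big\{\max_{f\in\mathcal F}\mathbf f^\top(\mathrm{Id}-B)\mathbf f+\tau\operatorname{tr}B\Big\}=\max_{K\in\mathcal K}\sum_j\min\{\mu_j(K),\tau\}=:\Delta.\tag{20}$$
The function maximized on the right is concave and permutation invariant. So it has a permutation invariant maximizer $K$.

Write $K=\sum_ip_i\mathbf f_i\mathbf f_i^\top=FF^\top$, where $p$ is a probability vector and $F$ has columns $\sqrt{p_i}\,\mathbf f_i$. By the polar decomposition, $K^{1/2}=FO$ for a contraction $O$. The function $\Psi=O^\top(\sqrt{p_i}f_i)_i$ satisfies the derivative bounds of Lemma 3. Its matrix is $\mathsf T=FO=K^{1/2}$, which is invariant. Hence
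$$K^{1/2}=\sum_{j\le J}c_jX_j^{\otimes d'},\qquad X_j\in\Omega.$$

For a matrix $M$ with singular values $s_i$, the singular value decomposition gives
$$\Delta(M):=\sum_i\min\{s_i^2,\tau\}=\min_Y\{\|M-Y\|_{\mathrm{HS}}^2+\tau\operatorname{rank}Y\}.$$
If $X\in\Omega$, then for a suitable $\theta$,
$$\Delta(X^{\otimes d'})\le\tau^{1-\theta}\big(\operatorname{tr}(XX^*)^\theta\big)^{d'}\le e^{-d'(E-\eta)}.$$
Let $Y_j$ be a minimizer for $X_j^{\otimes d'}$, and approximate $K^{1/2}$ by $\sum_jc_jY_j$. This gives
$$\Delta=\Delta(K^{1/2})\le(C_0^2+J)\,e^{-d'(E-\eta)}.$$

Let $W_{d'}$ be spanned by the eigenvectors of an optimal $B$ in (20) with eigenvalue at least $1/2$. Then
$$\max_{f\in\mathcal F}\operatorname{dist}(\mathbf f,W_{d'})^2+e^{-\kappa d'}\dim W_{d'}\le2(C_0^2+J)\,e^{-d'(E-\eta)}.\tag{21}$$
We identify $W_{d'}$ with a space of polynomials.

**Step 4: coordinates of high degree.** The *pattern* of a multi-index $\beta$ is the pair $(S,\beta_S)$ with $S=\{i:\beta_i\ge\nu\}$. Patterns split $L^2(I^d)$ into orthogonal subspaces. Keep those with $|\beta_S|\le2md$. The contribution of the others is bounded by (18).

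The generating function of the patterns, graded by $|\beta_S|$, is $(1+w^\nu/(1-w))^d$. By (19), at most $e^{\eta d}$ patterns are kept, and each has $d':=d-|S|\ge(1-\eta)d$.

Let $f\in\mathcal U_d(R)$. Integrating $fL_{\beta_S}$ over the variables in $S$ gives a function in $\mathcal U_{d'}(R)$, since $\int|L_{\beta_S}|\le1$. For large $l$ this function belongs to $\mathcal F$, because convexity gives
$$\log R_k=d\,r_l(k/d)\le d'\,r_l(k/d')\le d'\,\bar r(k/d').$$
Its Legendre coefficients with all indices below $\nu$ are exactly the coefficients of $f$ with pattern $(S,\beta_S)$.

Let $W$ be the sum of the spaces $L_{\beta_S}\otimes W_{d'}$ over the kept patterns. Summing (21), and using $1/n=e^{-\kappa d+o(d)}$, we get
$$\sup_f\operatorname{dist}(f,W)^2+\frac{\dim W}n\le e^{-\bar\kappa d}+\exp\{-(1-\eta)Ed+2\eta d+o(d)\}.$$
Since $E\le\bar\kappa$, the right side is eventually at most $e^{\epsilon d}V$ if $\eta$ is small. ∎

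### B.5 Proof of Corollary 1

Apply Lemmas 2 and 4 with $\epsilon/2$. Cover the unit ball of $W$ by at most $(3/\sqrt V)^{\dim W}$ balls of radius $\sqrt V$. Since $V\ge1/n$, this gives the upper bound.

In Lemma 2 we have $N\ge e^{-\epsilon d/2}nV$. By Lemma D.1(ii), the class contains at least $e^{cN}$ functions at mutual distance at least $\sqrt{N\tau}\ge e^{-\epsilon d/4}\sqrt V$. This gives the lower bound. ∎

## C Proofs for Section 3 and Appendix A

### C.1 Proof of Theorem 3

**The upper bound.** The integer $m=m_*+1$ violates (6). So $R_k^2m^{-2k}<m^d/n$ for some $k\le md$. The polynomials of total degree at most $2md$ form a space of dimension $\binom{2md+d}{d}\le(3em)^d$. Lemmas D.2 and D.1(i) give $\mathcal M\le C^dm_*^d/n$.

**The lower bound.** Lemma D.1(iii), applied to the constants $\pm1$, gives $\mathcal M\ge c/n$. So we may assume $m:=m_*\ge36$. Put $J=\lfloor m/12\rfloor$ and consider the Fejér kernel
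$$F_J(\omega)=\frac1J\sum_{|k|<J}\Big(1-\frac{|k|}J\Big)e^{ik\omega}.$$
Its $J$ translates by multiples of $2\pi/J$ are nonnegative and sum to one. Their Gram matrix for the uniform probability on the circle is circulant. Its eigenvalues are $J^{-1}\{(1-k/J)^2+(k/J)^2\}\in[1/(2J),1/J]$.

For $x=2\cos\varphi$ and $0<j<J/2$, put
$$g_j(x)=F_J(3\varphi-2\pi j/J)+F_J(3\varphi+2\pi j/J).$$
These are polynomials in $x$ of degree less than $3J$. On $[-2,2]$ they are nonnegative and sum to at most one. As $x$ runs over $I$, the angle $3\varphi$ runs over the half period $[\pi,2\pi]$, with Jacobian bounded above and below. So the Gram matrix of the $g_j$ in $L^2(I)$ has all eigenvalues at least $c/J$.

Let $p$ be a polynomial of degree at most $3J$ that is bounded by one on $[-2,2]$. Bernstein's growth inequality gives $|p(2\cos w)|\le e^{3J|\operatorname{Im}w|}$. Hence $|p(z)|\le e^{3J\varrho}$ when $\operatorname{dist}(z,I)\le\varrho\le1/2$. For $1\le k\le3J$, Cauchy's estimate with $\varrho=k/(6J)$ gives $|p^{(k)}|\le(12J)^k\le m^k$ on $I$.

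There are $N\ge(J/4)^d$ tensor products $g_{\mathbf j}$. Applying the last bound in each variable shows that every sum $f=\sum\pm g_{\mathbf j}$ satisfies $|D^\alpha f|_\infty\le m^{|\alpha|}$. Also $D^\alpha f=0$ when $|\alpha|>md$. By (6), $bf\in\mathcal U_d(R)$ for $b=(m^d/n)^{1/2}$.

By Lemma D.1(ii) and the Gram bound, at least $e^{cN}$ of these functions have mutual distances at least $c^db$. Their norms are at most $b$. Lemma D.1(iii) now gives $\mathcal M\ge C^{-d}m^d/n$. ∎

### C.2 Proof of Theorem 2

Write $\Gamma_\lambda(t)=G(t,\lambda\log t,\kappa)$. For finite $\lambda$ this function is continuous, and it attains its minimum $E(\kappa,\lambda)$ on $[1,T]$.

**Part (i).** By Lemma 1(ii), $E(\kappa,\infty)=0$ if and only if some $\psi\in\mathcal C_1$ satisfies
$$\log\sum_j\mu_j^\theta\ge(1-\theta)\kappa\qquad\text{for all }\theta\in(0,1].$$
At $\theta=1$ this says that $\psi$ lies on the unit sphere. The left side is then convex in $\theta$, vanishes at $\theta=1$, and has derivative $-H(\mu)$ there. So the remaining inequalities say exactly that $H(\mu)\ge\kappa$. By continuity in $\kappa$, we conclude that $E(\kappa,\infty)=0$ if and only if $\kappa\le\kappa_0$.

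For finite $\lambda>0$ we have $\Gamma_\lambda(1)=E(\kappa,\infty)$, and $\Gamma_\lambda(t)\ge2\lambda\log t>0$ for $t>1$. So the threshold is the same.

The curve $(\cos x,\sin x)$ has eigenvalues $\frac12\pm\frac{\sin2}4$, whose entropy exceeds $0.585$. For the upper bound, let $\psi\in\mathcal C_1$ lie on the sphere. Let $p_0,p_1,\dots$ be the diagonal entries of $K_\psi$ in the normalized basis $\cos(\pi j(x+1)/2)$. Then
$$\sum_jp_j=1,\qquad\sum_j(\pi j/2)^2p_j=\int\|\psi'\|^2\le1.$$
Jensen's and Gibbs' inequalities give
$$H(\mu)\le H(p)\le\frac{3.2}{\pi^2}+\log\sum_{j\ge0}e^{-0.8j^2}<0.724.$$

**Part (ii).** Let $\kappa\le\bar\kappa$. The function $E(\kappa,\cdot)$ is nondecreasing, is Lipschitz with constant $2\log T$, and vanishes at $0$ by (4).

Let $\theta_*\ge\theta_0$ attain $G(1,0,\kappa)$. By Lemma 1(i), there is $C_1=C_1(\bar\kappa)$ with $\log Z_{\theta_*}(t)\le\log Z_{\theta_*}(1)+C_1\log t$ on $[1,T]$. If $\lambda\ge C_1/(2\theta_0)$, then the choice $\theta=\theta_*$ gives $\Gamma_\lambda(t)\ge E(\kappa,\infty)$ on $[1,T]$. So
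$$\lambda_*=\min\{\lambda:E(\kappa,\lambda)=E(\kappa,\infty)\}$$
is at most $C_1/(2\theta_0)$. It is positive because $E(\kappa,\infty)>0$.

If $\lambda'<\lambda<\lambda_*$, then a minimizer $t$ of $\Gamma_\lambda$ exceeds one. Hence
$$E(\kappa,\lambda')\le\Gamma_{\lambda'}(t)\le\Gamma_\lambda(t)-2\theta_0(\lambda-\lambda')\log t<E(\kappa,\lambda).$$

**Part (iv).** Taking $t^{2\lambda+1}=\pi e^\kappa/2$ in (4) gives, for all $\kappa$ and finite $\lambda$,
$$E(\kappa,\lambda)\le\frac{2\lambda}{2\lambda+1}\Big(\kappa+\log\frac\pi2\Big).\tag{22}$$
For the converse put $\theta=1/(2\lambda+1)$, so that $2\theta\lambda=1-\theta$. Given $\eta>0$, Lemma 1(iii) provides $t_0$ such that
$$\Gamma_\lambda(t)\ge(1-\theta)\Big(\kappa+\log\frac\pi2\Big)-\eta\qquad\text{for }t\ge t_0.$$
For $t\le t_0$ we have $\Gamma_\lambda(t)\ge(1-\theta/2)\kappa-\log Z_{\theta/2}(t_0)$, which is larger once $\kappa$ is large.

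**Part (iii).** Put $\ell=\kappa/(2\log\kappa)$. We have
$$\kappa-\Gamma_\lambda(t)=\inf_\theta\{\theta(\kappa-2\lambda\log t)+\log Z_\theta(t)\}.\tag{23}$$
First let $t=1$ and write $\theta=w/\kappa$. Comparison with $w=1$ shows that values $w>2\log\kappa$ are not optimal. For the other values, Lemma 1(iv) shows that the expression in braces is
$$\log\ell+w-\log w-\log\Big(1-\frac{\log w}{\log\kappa}\Big)+o(1).$$
This equals $\log\ell+1+o(1)$ at $w=1$. It is always at least $\log\ell+w-(1-1/\log\kappa)\log w+o(1)$. Therefore
$$E(\kappa,\infty)=\kappa-\log(e\ell)+o(1),\qquad\theta_*\sim1/\kappa,\qquad m_{\theta_*}\sim\ell.$$

Fix $\delta\in(0,1)$. For $\lambda=(1-\delta)\ell$, inequality (22) gives
$$E(\kappa,\lambda)\le\kappa-(1+o(1))\frac{\log\kappa}{1-\delta}<E(\kappa,\infty).$$
So $\lambda_*>(1-\delta)\ell$ for large $\kappa$.

Now let $\lambda=(1+\delta)\ell$, and choose a small $b>0$ with $(1-2b)^{-2}<1+\delta$. We show that $\Gamma_\lambda(t)\ge E(\kappa,\infty)$ for all $t=\kappa^x$ when $\kappa$ is large.

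- If $x\le b$, then $t\le\theta_*^{-2b}$. Lemma 1(iv) gives $\log(Z_{\theta_*}(t)/Z_{\theta_*}(1))\le2\theta_*\lambda\log t$. Take $\theta=\theta_*$ in (23).
- If $b\le x\le1/(1+\delta)$, take $\theta=1/((1-x)\kappa)$. Then $\theta(\kappa-2\lambda\log t)\le1-\delta b$, and Lemma 1(iv) gives $\log Z_\theta(t)\le\log\ell+o(1)$ uniformly in $x$. So $\Gamma_\lambda(t)\ge E(\kappa,\infty)+\delta b-o(1)$.
- If $x\ge1/(1+\delta)$, then $\Gamma_\lambda(t)\ge2\lambda\log t\ge\kappa$.

Hence $\lambda_*\le(1+\delta)\ell$ for large $\kappa$. ∎

### C.3 Proof of Theorem 1

**Part (ii).** The upper bound follows from Lemmas 4 and D.1(i). For the lower bound, Lemmas 2 and D.1(ii) give at least $e^{cN}$ functions in the class, with norm $\sqrt{N\tau}$ and mutual distances at least $\sqrt{N\tau}$. Since $\tau\le1/n$, Lemma D.1(iii) gives $\mathcal M\ge cN\tau\ge ce^{-\epsilon d}V$.

**Part (iii).** Fix $(n,d,R)$ with profile $r$. For $j\ge1$, consider the triple $(n^j,jd,R^{(j)})$ with $\log R^{(j)}_k=jd\,r(k/(jd))$. It has the same profile and the same $\kappa$. By (3), its value of (2) is $V^j$.

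It also has the same $m_*$, since (6) is equivalent to
$$(2y+1)\log m\le\kappa+2r(y)\qquad\text{for all }y\in[0,m].$$
Apply part (ii) and Theorem 3 to these triples, take $j$th roots, and let $j\to\infty$. This gives $C^{-d}m_*^d/n\le V\le C^dm_*^d/n$. Theorem 3 for the original triple completes the proof.

**Part (i).** Fix $\epsilon>0$. By (iii), there is $\bar\kappa$ such that $|\log(\mathcal M/V)|\le\epsilon\log n$ whenever $d<(\log n)/\bar\kappa$. Put $d_0=\lceil2\log n\rceil$. Part (ii) covers the range $(\log n)/\bar\kappa\le d\le d_0$.

If $d\ge d_0$, then $\kappa\le1/2<\kappa_0$. Taking $t=1$ in (3) shows that $V=1$. Restricting to functions of the first $d_0$ variables, and averaging an estimator over the remaining covariates and arguments, gives
$$1\ge\mathcal M(n,d,R)\ge\mathcal M(n,d_0,R)=n^{-o(1)}.\qquad∎$$

## D Supporting results

**Minimax theorem** (Fan, 1953). Let $\Phi(x,y)$ be a real function on a product of two convex sets, concave in $x$ and convex in $y$. Suppose that one of the sets is compact and that $\Phi$ is continuous in the corresponding variable. Then $\sup_x\inf_y\Phi=\inf_y\sup_x\Phi$.

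**Holomorphic functional calculus** (Shilov, Arens, Calderón and Waelbroeck; see Bourbaki, 1967, Chapter I, §4). Let $z_1,\dots,z_m$ be elements of a commutative unital complex Banach algebra $\mathcal A$. Their joint spectrum is the set of points $(\chi(z_1),\dots,\chi(z_m))$, where $\chi$ ranges over the characters of $\mathcal A$. Let $\Omega\subset\mathbb C^m$ be an open set containing it. Then there is a unital homomorphism from the holomorphic functions on $\Omega$ to $\mathcal A$ that sends the $i$th coordinate to $z_i$ and is continuous for locally uniform convergence. In particular, there are a compact $Q\subset\Omega$ and a constant $C_0$ with $\|p(z)\|\le C_0\sup_Q|p|$ for all polynomials $p$.

**Lemma D.1.**

*(i) Let $(\phi_j)$ be an orthonormal basis of a finite-dimensional space $W$. If $|f|_\infty\le1$, then the series estimator $\hat f=\sum_j\big(n^{-1}\sum_iY_i\phi_j(X_i)\big)\phi_j$ has MISE at most $\operatorname{dist}(f,W)^2+(1+\sigma^2)\dim W/n$.*

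*(ii) A symmetric set containing at least half of $\{\pm1\}^N$ contains at least $\max\{2,e^{cN}\}$ points at mutual Hamming distance at least $N/4$.*

*(iii) If $\mathcal U_d(R)$ contains $e^h\ge2$ functions with norms at most $b$ and mutual distances at least $\delta$, then $\mathcal M\ge c\,\delta^2\min\{1,h/(nb^2)\}$.*

*Proof.* In (i), each estimated coefficient is unbiased and has variance at most $(1+\sigma^2)/n$.

In (ii), a Hamming ball of radius $N/4$ contains at most a fraction $e^{-N/8}$ of the cube. Greedy selection gives at least $e^{N/8}/2$ points. For bounded $N$, use an antipodal pair.

In (iii), multiply the functions by $\min\{1,c\sqrt{h/(nb^2)}\}$. The Kullback–Leibler divergence between the laws of the data under $f$ and $g$ is $n|f-g|_2^2/(2\sigma^2)$. Apply Fano's inequality, or the two-point bound when $h$ is bounded (Tsybakov, 2009, Chapter 2). ∎

**Lemma D.2.** *Let $f\in\mathcal U_d(R)$, let $m\ge1$ be an integer, and let $0\le k\le md$. Then*
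$$\sum_{|\beta|>2md}\langle f,L_\beta\rangle^2\le R_k^2\,m^{-2k}.$$

*Proof.* Write $(j)_i=j(j-1)\cdots(j-i+1)$. For $j\ge i$, the Legendre polynomials satisfy
$$(-1)^i\big((1-x^2)^iL_j^{(i)}\big)^{(i)}=\frac{(j+i)!}{(j-i)!}\,L_j,\qquad\frac{(j+i)!}{(j-i)!}\ge(j)_i^2.$$
Let $|\alpha|=k$. Integration by parts and Bessel's inequality for the weight $\prod_i(1-x_i^2)^{\alpha_i}\le1$ give
$$\sum_\beta\langle f,L_\beta\rangle^2\prod_i(\beta_i)_{\alpha_i}^2\le R_k^2.$$
Average over $\alpha$ with the multinomial probabilities $k!\,d^{-k}/\alpha!$. By Vandermonde's identity, the mean of $\prod_i(\beta_i)_{\alpha_i}$ is $(|\beta|)_k/d^k$. This is at least $m^k$ when $|\beta|>2md$. Jensen's inequality completes the proof. ∎
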